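\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\LARGE\bf Gordon's theorem and exact group-sparse recovery for random matrices with a prescribed zero pattern}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider random matrices with $m$ nonzero entries at prescribed positions in each of their $n$ columns, the nonzero entries being independent standardized subexponential variables. We identify a combinatorial parameter of the pattern that determines how much the matrix can shrink the worst set of Gaussian width $w$. The upper and lower estimates differ by a squared logarithm of the shrinkage and by additive terms that are small when $m\gg\log n+w\sqrt{\log n}$. If any two columns share at most $\lambda$ rows, where $\log n\ll\lambda\le m$, we prove Gordon's escape theorem with its sharp constant: the matrix obeys the bound of a dense Gaussian matrix with $m^2/\lambda$ rows. We deduce a condition on the pattern alone that guarantees uniform group-sparse recovery in any fixed basis. It applies to block diagonal matrices, and also to patterns with an optimal order of rows that are too sparse to have the restricted isometry property.
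\end{abstract}

\section{Introduction}

Compressed sensing seeks to reconstruct a vector $x\in\C^n$ with few nonzero coordinates from $M\ll n$ linear measurements $y=\Phi\Psi x$. Here $\Psi$ is the unitary basis in which the signal is sparse, and $\Phi$ is the $M\times n$ measurement matrix. When the nonzero coordinates occupy at most $s$ groups of a partition $\I$, the usual decoder is group $\ell_1$-minimization,
\begin{align}\label{decoder}
\min_{z\in\C^n}\|z\|_{\I,1}\qquad\text{subject to }\ \|\Phi\Psi z-y\|_2\le\nu ,
\end{align}
where $\nu$ is the noise level. The notation is collected in Section \ref{sec:notation}.

For a standard Gaussian matrix, the performance of such decoders is explained by Gordon's theorem \cite{Gordon88}. If $T$ is a subset of the unit sphere $S^{n-1}$ with Gaussian width $w(T)$, then with probability at least $1-e^{-c(\eps)M}$,
\begin{align}\label{gordon}
\inf_{v\in T}\frac{\|\Phi v\|_2}{\sqrt M}\ge1-\eps-\frac{w(T)}{\sqrt M}.
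\end{align}
This inequality yields recovery of all $s$-sparse vectors from $O(s\log(en/s))$ measurements, and it locates the phase transition for a fixed signal \cite{ALMT,CRPW}. Since the width is invariant under rotations, these guarantees do not depend on the basis.

In many applications a measurement has access to only some of the coordinates, so the positions of the zeros of $\Phi$ are dictated by the architecture. A well-studied example is $\Phi=\operatorname{diag}(\Phi_1,\dots,\Phi_L)$ with independent $m\times d$ blocks. For subgaussian entries, its restricted isometry property (RIP) was established by Eftekhari et al.\ \cite{Eftekhari} and Koep et al.\ \cite{Koep}, under conditions involving the coherence of $\Psi$. Dai, Diao and Wang treated subexponential entries and stated a guarantee that holds in any basis.

\begin{theorem}[Theorem 2 in \cite{DDW}]\label{thm:old}
Let $\Phi$ be block diagonal as above, with i.i.d.\ entries of mean $0$, variance $1$ and subexponential norm $\tau$ in the blocks. Let the groups have size at most $g$. If
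\begin{align}\label{old}
m\ge C(\tau)\max\Big(gLs\log\frac{dL}{gs},\ \log\eta^{-1}\Big),
\end{align}
then \eqref{decoder} with $\nu=0$ recovers $s$-group-sparse vectors exactly, with probability at least $1-\eta$.
\end{theorem}

The block diagonal pattern is only one way to place $m$ nonzero entries in each column. In this paper we ask which placements retain the behaviour \eqref{gordon} of a Gaussian matrix. Let $n\ge2$ and $m\ge1$, and fix a deterministic matrix $P=(p_{ij})\in[0,1]^{M\times n}$ in which every column sums to $m$. We study
\begin{align}\label{model}
\Phi=\big(\sqrt{p_{ij}}\,\xi_{ij}\big),\qquad A=\Phi/\sqrt m,
\end{align}
where the $\xi_{ij}$ are independent real random variables with mean $0$, variance $1$ and subexponential norm at most $\tau$. We call $P$ the \emph{pattern}. The main case is $p_{ij}\in\{0,1\}$. Fractional values allow variance profiles, as well as zero patterns with unequal column counts once the columns are normalized.

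\begin{definition}
For an integer $k\ge1$, the \emph{crowding} $\delta_P(k)\in[0,1]$ is the infimum of all $\delta>0$ such that
\begin{align}\label{crowding}
\frac1m\sum_{i=1}^Mp_{ij}\min\Big(1,\ \frac1{\delta m}\sum_{l\in J}p_{il}\Big)\le\delta
\end{align}
for every $j\in[n]$ and every $J\subset[n]\setminus\{j\}$ with $|J|\le k$.
\end{definition}

For a $0/1$ pattern, small crowding means that, whichever $k$ other columns are chosen, most of the $m$ rows of any given column meet only $o(m)$ of them. We say that $P$ has \emph{overlaps at most $\lambda$} if $\sum_ip_{ij}p_{il}\le\lambda$ for all $j\ne l$. In that case
\begin{align}\label{overlapcrowding}
\delta_P(k)\le\sqrt{k\lambda}/m .
\end{align}

Our first result shows that crowding governs the worst-case shrinkage, for every pattern. For $T\subset S^{n-1}$, write
\[
D(T)=\Big(1-\inf_{v\in T}\|Av\|_2^2\Big)_+ .
\]

\begin{theorem}\label{thm:crowding}
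Let $A$ be as in \eqref{model}, let $k\ge1$ be an integer, and put
\[
\bar\delta=\min\Big(1,\ \delta_P(k)+\sqrt{\frac{\log n}m}+\frac{\sqrt{k\log n}}m\Big).
\]
There are constants $c,C>0$, depending only on $\tau$, such that
\begin{align}\label{twosided}
c\,\delta_P(k)-\frac Cm\ \le\sup_{T\subset S^{n-1}:\ w(T)^2\le k+1}\big(\E D(T)^2\big)^{1/2}\ \le\ C\,\bar\delta\log^2(e/\bar\delta).
\end{align}
If $\bar\delta\le c$, then each such $T$ satisfies $D(T)\le1/2$ with probability at least $1-e^{-cm}$. If the $\xi_{ij}$ have subgaussian norm at most $\tau$, the term $\sqrt{k\log n}/m$ can be deleted from $\bar\delta$.
\end{theorem}

Thus, when $m\gg\log n+\sqrt{k\log n}$, the worst-case shrinkage tends to zero if and only if $\delta_P(k)$ does. For subgaussian entries this equivalence needs only $m\gg\log n$. Under a bound on the overlaps we obtain \eqref{gordon} itself, with the sharp constant.

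\begin{theorem}\label{thm:sharp}
For every $\eps\in(0,1)$ there are constants $c,C>0$, depending only on $\eps$ and $\tau$, with the following property. Let $A$ be as in \eqref{model}. Assume that $P$ has overlaps at most $\lambda$, where $C\log n\le\lambda\le m$, and put $N=m^2/\lambda$. Then for every $T\subset S^{n-1}$, with probability at least $1-e^{-c\lambda}$,
\begin{align}\label{sharp}
\inf_{v\in T}\|Av\|_2\ge1-\eps-\frac{w(T)}{\sqrt N}.
\end{align}
\end{theorem}

The consequence for recovery is the following. We write $\operatorname{err}_s(x)$ for the distance, in the norm $\|\cdot\|_{\I,1}$, from $x$ to the $s$-group-sparse vectors.

\begin{theorem}\label{thm:recovery}
Let $\Phi$ be as in \eqref{model} and let $\Psi$ be a fixed $n\times n$ unitary matrix. Let $\I$ be a partition of $[n]$ into $G$ groups of size at most $g$, let $1\le s\le G$, and put $k=\lceil s(g+\log(eG/s))\rceil$. Assume that
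\begin{align}\label{reccond}
\delta_P(k)\le c(\tau),\qquad m\ge C(\tau)\big(\sqrt{k\log n}+\log n+\log\eta^{-1}\big).
\end{align}
Then the following holds with probability at least $1-\eta$. For all $x\in\C^n$ and all $y$ with $\|y-\Phi\Psi x\|_2\le\nu$, every solution $\hat x$ of \eqref{decoder} satisfies
\begin{align}\label{recbound}
\|\hat x-x\|_2\le\frac{\operatorname{err}_s(x)}{\sqrt s}+\frac{4\nu}{\sqrt m}.
\end{align}
In particular, all $s$-group-sparse vectors are recovered exactly when $\nu=0$. If the $\xi_{ij}$ have subgaussian norm at most $\tau$, the term $\sqrt{k\log n}$ can be deleted from \eqref{reccond}.
\end{theorem}

For $g=1$ and $s\le n^{1/6}$, the term $\sqrt{k\log n}$ has order $\sqrt s\log n$. No $0/1$ pattern with at most $n^{1/6}$ rows can avoid it.

\begin{theorem}\label{thm:necessary}
Let $P\in\{0,1\}^{M\times n}$ have $m$ ones in each column, and let the $\xi_{ij}$ be symmetric exponential variables with variance $1$. Assume that $n$ exceeds an absolute constant, that $s,M\le n^{1/6}$, and that $m\le\sqrt s\,(\log n)/120$. Then there are an orthogonal matrix $\Psi$ and an $s$-sparse vector $x$, depending only on $P$ and $s$, such that $\ell_1$-minimization fails to recover $x$ from $\Phi\Psi x$ with probability at least $1/2$.
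\end{theorem}

\begin{remark}
A block diagonal pattern has overlaps at most $m$. By \eqref{overlapcrowding}, Theorem \ref{thm:recovery} applies as soon as $m\ge C(\tau)(k+\log n+\log\eta^{-1})$, so the factor $L$ in \eqref{old} disappears. In Theorem \ref{thm:sharp} we get $N=m$. The constant $1$ in front of $w(T)$ cannot be lowered: if $d>m$, every $(m+1)$-dimensional subspace of one block meets the kernel, and its unit sphere has width at most $\sqrt{m+1}$.
\end{remark}

\begin{remark}
The same number of nonzero entries can be placed much better. View the block diagonal matrix as $m$ layers of $L\ge2$ rows, all of which use the same partition of $[n]$. Draw instead a new partition for each layer, by assigning the coordinates to its $L$ rows independently and uniformly. The overlaps are then binomial, and they are at most $(1+\eps)m/L$ with probability at least $1-1/n$ once $m\ge C(\eps,\tau)L\log n$. In that case $N=M/(1+\eps)$, so \eqref{sharp} is the Gaussian bound for all $M=mL$ rows. It follows that a fixed real signal is recovered by any convex regularizer with $(1+O(\eps))w(T)^2$ rows, where $T$ is the set of unit descent directions \cite{CRPW}. Likewise, Theorem \ref{thm:recovery} applies with $M$ of order $k$ and $m$ of order $\sqrt{k\log n}$, for $\eta=1/n$ and $k\ge\log n$.

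Explicit patterns are covered too. In the pattern of DeVore \cite{DeVore}, the columns are the graphs of the polynomials of degree at most $r$ over a field with $q$ elements, so that $M=q^2$, $m=q$ and $\lambda=r$. With random signs it satisfies \eqref{reccond}, in its subgaussian form, when $M\ge Crk$ and $q\ge C\log(n/\eta)$.
\end{remark}

\begin{remark}
The closest earlier results are the following. For a prescribed pattern with subgaussian entries, the chaos bound of Krahmer, Mendelson and Rauhut \cite{KMR} controls all sets of width $w$ when $m\gtrsim w^2$. Bourgain, Dirksen and Nelson \cite{BDN} proved a two-sided Gordon theorem, with logarithmic losses, for random sparse sign patterns. Two-sided estimates cannot reach the sparsity allowed here. Indeed, for $s\le n^{1/2}$ an RIP matrix with $O(s\log n)$ rows has a column with at least $cs\log n$ nonzero entries \cite{NN}. Expander and Bernoulli matrices can be sparser still, but their guarantees concern the canonical basis \cite{Abdalla,Berinde}. Tropp \cite{Tropp} obtained one-sided bounds for random sparse matrices on subspaces. Oymak and Tropp \cite{OT} proved universality of the sharp constant for entries of equal variance, when the number of rows is proportional to $n$.

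Our proofs use several known ideas. Truncating squares to control a lower tail goes back to \cite{Mendelson,Oliveira}, and the bounded overlap condition appears in the code construction of \cite{KN}. The increment computation in Lemma \ref{lem:gordon} is modelled on \cite{vanHandel}. The separation of large coordinates before a Lindeberg exchange follows \cite{OT}, and the interpolation in Lemma \ref{lem:lindeberg} is in the spirit of \cite{CH}. The kernel vector in Theorem \ref{thm:necessary} resembles those in \cite{GMM}.
\end{remark}

\begin{remark}
Small crowding is necessary for small shrinkage, but not for noiseless recovery, since appending crowded rows to a good matrix cannot enlarge its kernel. Our bounds concern the worst basis and do not reflect gains from incoherence. We do not know whether the factor $\log^2(e/\bar\delta)$ in \eqref{twosided} can be removed.
\end{remark}

\section{Preliminaries}

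\subsection{Notations}\label{sec:notation}

The constants $c,C,C_1,\dots$ depend at most on $\tau$ unless another dependence is indicated, and they may vary between occurrences. For a partition $\I=\{\I_1,\dots,\I_G\}$ of $[n]=\{1,\dots,n\}$, we put $\|z\|_{\I,1}=\sum_a\|z_{\I_a}\|_2$. The coordinatewise product of vectors is denoted by $\circ$, and $\diam$ is the Euclidean diameter.

The letters $\zeta$ and $h$ stand for standard Gaussian vectors, and $w(V)=\E\sup_{v\in V}\ip\zeta v$. The vector $\mathcal E\in\R^n$ has independent coordinates with density $e^{-|t|}/2$. These vectors are independent of each other and of $A$. By approximation, it suffices to prove the lower bounds on $\inf_T\|Av\|_2$ for finite $T$.

We put $b_{ij}=p_{ij}/m$, so that $b_{ij}\le1/m$ and $\sum_ib_{ij}=1$. The $i$-th row of $A$ is $a_i$, and
\[
\sigma_i(v)=\big(\E\ip{a_i}v^2\big)^{1/2}=\Big(\sum_jb_{ij}v_j^2\Big)^{1/2}.
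\]
Thus $\sum_i\sigma_i(v)^2=\|v\|_2^2$ and $\sigma_i(v)\le\|v\|_2/\sqrt m$. Finally, $\Gamma$ denotes the matrix $A$ with standard Gaussian variables in place of the $\xi_{ij}$.

\subsection{Subexponential random variables}

The subexponential norm of $\xi$ is $\inf\{t>0:\E e^{|\xi|/t}\le2\}$, and its subgaussian norm is $\inf\{t>0:\E e^{\xi^2/t^2}\le2\}$. The following consequences are standard \cite[Chapter 2]{Vershynin}.

\begin{lemma}\label{lem:subexp}
Let $X=\sum_j\alpha_j\xi_j$, where the $\xi_j$ are independent and centered, with subexponential norm at most $\tau$. Then $\E e^X\le e^{C\|\alpha\|_2^2}$ if $\|\alpha\|_\infty\le c$. In the subgaussian case this holds for all $\alpha$. Moreover, for $H\ge1$,
\[
\E X^4\le C\|\alpha\|_2^4,\qquad\E\big(X^2-H^2\|\alpha\|_2^2\big)_+\le Ce^{-cH}\|\alpha\|_2^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:laplace}
\begin{enumerate}
\item[(i)] If $f$ is $r$-Lipschitz for the $\ell_2$-norm, then $\E e^{f(\zeta)-\E f(\zeta)}\le e^{r^2/2}$. If $f$ is also $\frac12$-Lipschitz for the $\ell_1$-norm, then $\E e^{f(\mathcal E)-\E f(\mathcal E)}\le e^{Cr^2}$.
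\item[(ii)] For finite $V\subset\R^n$, we have $\E\max_{v\in V}\ip{\mathcal E}v\le C\sqrt{\log n}\,w(V)$.
\end{enumerate}
\end{lemma}

Part (i) is Gaussian concentration together with its exponential counterpart \cite{BL}. For (ii), write $\mathcal E_j=\sqrt{2E_j}\,\zeta_j$ with independent standard exponential variables $E_j$. Condition on the $E_j$, and use the Sudakov--Fernique inequality and $\E\max_j\sqrt{E_j}\le C\sqrt{\log n}$.

\subsection{Chaining}

Let $d$ be a pseudometric on a finite set $V$. For $p=1,2$, the functional $\gamma_p(V,d)$ is the infimum of $\max_v\sum_{r\ge0}2^{r/p}\Delta_d(\mathcal A_r(v))$. The infimum runs over increasing sequences of partitions with $|\mathcal A_0|=1$ and $|\mathcal A_r|\le2^{2^r}$. Here $\mathcal A_r(v)$ is the cell containing $v$, and $\Delta_d$ is the diameter for $d$.

\begin{lemma}[\cite{Talagrand94,TalagrandBook}]\label{lem:mm}
For finite $V\subset\R^n$, we have $\gamma_2(V,\ell_2)\le Cw(V)$ and $\gamma_1(V,\ell_\infty)\le C\,\E\max_{v\in V}\ip{\mathcal E}v$.
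\end{lemma}

\begin{lemma}[Theorem 3.5 in \cite{Dirksen}]\label{lem:chain}
Suppose that $\Prob\{|X_v-X_{v'}|>\sqrt t\,d_2(v,v')+t\,d_1(v,v')\}\le2e^{-t}$ for all $v,v'\in V$ and $t\ge0$. Then for $v_0\in V$ and $t\ge1$, with probability at least $1-e^{-t}$,
\[
\max_{v\in V}|X_v-X_{v_0}|\le C\big(\gamma_2(V,d_2)+\gamma_1(V,d_1)+\sqrt t\,\Delta_{d_2}(V)+t\,\Delta_{d_1}(V)\big).
\]
\end{lemma}

\section{Lower restricted isometry property}

Recovery requires only a lower bound for $\Phi$ on a set of small width. We record this in a form that allows a complex basis.

\begin{lemma}\label{lem:cone}
Let $\Psi,\I,s,k$ be as in Theorem \ref{thm:recovery}. There is a set $T\subset S^{n-1}$ with $w(T)^2\le C_1k$, where $C_1$ is an absolute integer, such that $D(T)\le1/2$ implies \eqref{recbound} for all $x,y,\nu$.
\end{lemma}

\begin{proof}
Let $\mathcal K=\{z\in\C^n:\|z\|_2=1,\ \|z\|_{\I,1}\le4\sqrt s\}$. Let $T$ consist of the normalizations of those vectors $\operatorname{Re}(\Psi z)$, $z\in\mathcal K$, whose norm is at least $1/\sqrt2$.

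For $\alpha\in\C^n$, let $\|\alpha\|_{(s)}$ be the largest $\ell_2$-norm of a restriction of $\alpha$ to $s$ groups. Splitting off the $s$ largest groups of $\alpha$ gives $|\ip\alpha z|\le5\|\alpha\|_{(s)}$ for $z\in\mathcal K$. The norm of each restriction of $\Psi^*\zeta$ to $s$ groups is a $1$-Lipschitz function of $\zeta$ with mean at most $\sqrt{sg}$. Hence
\[
w(T)\le5\sqrt2\,\Big(\sqrt{sg}+\sqrt{2\log\tbinom Gs}\Big)\le C\sqrt k .
\]

Assume that $D(T)\le1/2$. The set $\mathcal K$ is invariant under multiplication by the imaginary unit, and $\Phi$ is real. Considering the larger of the real and imaginary parts of $\Psi z$, we get $\|\Phi\Psi z\|_2\ge\sqrt m/2$ for all $z\in\mathcal K$.

Let $z=\hat x-x$. Split $z$ along the $s$ largest groups of $x$. The inequality $\|\hat x\|_{\I,1}\le\|x\|_{\I,1}$ then gives
\[
\|z\|_{\I,1}\le2\sqrt s\,\|z\|_2+2\operatorname{err}_s(x).
\]
If $\|z\|_{\I,1}>4\sqrt s\,\|z\|_2$, this yields $\|z\|_2\le\operatorname{err}_s(x)/\sqrt s$. Otherwise $\|z\|_2\le2\|\Phi\Psi z\|_2/\sqrt m\le4\nu/\sqrt m$.
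\end{proof}

\section{Arbitrary patterns with subexponential entries}

We prove Theorem \ref{thm:crowding} in this section. The idea is to truncate each square $\ip{a_i}v^2$ at a level that depends on both $i$ and $v$, and that is lowered in crowded rows. The three subsections treat the truncated sums, the choice of the levels, and the converse.

\subsection{The concentration of truncated sums}

\begin{lemma}\label{lem:trunc}
Let $V\subset\R^n$ be finite with $0\in V$, let $y_1,\dots,y_M:V\to[0,\alpha]$, and put
\[
F(v)=\sum_i\min\big(\ip{a_i}v^2,\ y_i(v)^2\big).
\]
Suppose that a map $\phi$ from $V$ to a Euclidean space satisfies, for all $v,v'\in V$,
\begin{align}\label{dominate}
\sum_i\Big[\min\big(y_i(v),y_i(v')\big)^2\sigma_i(v-v')^2+\big(y_i(v)^2-y_i(v')^2\big)^2\Big]\le\|\phi(v)-\phi(v')\|_2^2 .
\end{align}
Then for $t\ge1$, with probability at least $1-e^{-t}$,
\[
\max_{v\in V}|F(v)-\E F(v)|\le C\big(w(\phi(V))+\sqrt t\,\diam\phi(V)\big)+\frac{C\alpha}{\sqrt m}\big(\sqrt{\log n}\,w(V)+t\diam V\big).
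\]
For subgaussian entries the last term can be omitted.
\end{lemma}

\begin{proof}
Let $Z_i$ be the $i$-th summand of $F(v)-F(v')$. Replace the larger of the two levels by the smaller one, and then compare the arguments. This gives $|Z_i|\le|W_i|+r_i$, where
\[
W_i=2\min\big(y_i(v),y_i(v')\big)\ip{a_i}{v-v'},\qquad r_i=|y_i(v)^2-y_i(v')^2| .
\]
By symmetrization and the inequality $\cosh(x+x')\le\cosh(2x)\cosh(2x')$,
\[
\E e^{\theta(Z_i-\E Z_i)}\le\E\cosh(2\theta Z_i)\le\cosh(4\theta r_i)\,\E\cosh(4\theta W_i).
\]
Put $d_2=\|\phi(v)-\phi(v')\|_2$ and $d_1=\alpha\|v-v'\|_\infty/\sqrt m$. The coefficients of the $\xi_{ij}$ in $W_i$ are at most $2d_1$ in absolute value. By Lemma \ref{lem:subexp}, \eqref{dominate} and the independence of the rows,
\[
\E e^{\theta\sum_i(Z_i-\E Z_i)}\le e^{C\theta^2d_2^2}\qquad\text{when }|\theta|d_1\le c .
\]
In the subgaussian case there is no restriction on $\theta$. Hence $F-\E F$ satisfies the hypothesis of Lemma \ref{lem:chain} with $Cd_2$ and $Cd_1$, and it vanishes at $0$. Lemmas \ref{lem:mm} and \ref{lem:laplace}(ii) complete the proof.
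\end{proof}

\subsection{The uniform lower bound}

Write $b_i(J)=\sum_{l\in J}b_{il}$, so that the left side of \eqref{crowding} is
\[
f_{j,\delta}(J)=\sum_ib_{ij}\min\big(1,b_i(J)/\delta\big).
\]
This function is subadditive in $J$, and it is continuous and nonincreasing in $\delta$. Therefore \eqref{crowding} holds for every positive $\delta\ge\delta_P(k)$, and
\begin{align}\label{subadd}
\delta_P(rk)\le r\,\delta_P(k)\qquad\text{for integers }r\ge1 .
\end{align}
The next lemma discards a small part of each column, after which its overlaps are small apart from a few exceptions.

\begin{lemma}\label{lem:thin}
Let $\delta=\max(\delta_P(k),2/m)$ and $\kappa_0^2=\min(2\delta^2/k,1/m)$. There are numbers $\tilde b_{ij}\in[0,b_{ij}]$ and $R_{lj}\in[0,1/m]$ such that, for all $j$ and $l$,
\[
\sum_i\tilde b_{ij}\ge1-2\delta,\qquad\sum_ib_{il}\tilde b_{ij}\le\kappa_0^2+R_{lj},\qquad\sum_lR_{lj}\le\delta^2+\frac1m .
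\]
\end{lemma}

\begin{proof}
Fix $j$ and write $f=f_{j,\delta}$. Choose $J\subset[n]\setminus\{j\}$ maximizing $f(J)-2\delta|J|/k$. If $|J|>k$, subadditivity gives $f(J)\le\delta\lceil|J|/k\rceil<2\delta|J|/k$, so the empty set would do better. Thus $|J|\le k$ and $f(J)\le\delta$.

Put $\tilde b_{ij}=b_{ij}$ if $b_i(J)\le\delta/2$, and $\tilde b_{ij}=0$ otherwise. The discarded mass is at most $2f(J)\le2\delta$. Let $l\notin J\cup\{j\}$. On the retained rows we have $b_i(J)+b_{il}\le\delta$, so maximality gives
\[
\frac1\delta\sum_ib_{il}\tilde b_{ij}\le f(J\cup\{l\})-f(J)\le\frac{2\delta}k .
\]
Also $\sum_ib_{il}\tilde b_{ij}\le1/m$ for every $l$. Put $R_{lj}=\sum_ib_{il}\tilde b_{ij}$ for $l\in J\cup\{j\}$, and $R_{lj}=0$ otherwise. Then $\sum_{l\in J}R_{lj}=\sum_i\tilde b_{ij}b_i(J)\le\delta f(J)\le\delta^2$.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $T\subset S^{n-1}$ satisfy $w(T)^2\le k+1$, and assume $\bar\delta<1$. For $H,t\ge1$, with probability at least $1-e^{-t}$,
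\[
D(T)\le Ce^{-cH}+CH^2\Big(\bar\delta+\sqrt{\frac tm}+\frac tm\Big).
\]
For subgaussian entries this holds with the smaller $\bar\delta$ of Theorem \ref{thm:crowding}.
\end{lemma}

\begin{proof}
Use the notation of Lemma \ref{lem:thin}, and note that $\delta\le C\bar\delta$. For $v\in V=T\cup\{0\}$, define
\[
q_i=\sigma_i(v)^2,\qquad\tilde q_i=\sum_j\tilde b_{ij}v_j^2,\qquad y_i=\frac{\tilde q_i}{\sigma_i(v)},\qquad\kappa_l=\max\Big(\kappa_0,\ \big(\textstyle\sum_ib_{il}y_i^2\big)^{1/2}\Big),
\]
with $0/0=0$. Then $y_i^2\le\tilde q_i\le q_i\le1/m$ and $\kappa_l^2\le1/m$. We apply Lemma \ref{lem:trunc} with the levels $Hy_i$. The resulting sum satisfies $F(v)\le\|Av\|_2^2$.

For $v\in T$, the Cauchy--Schwarz inequality gives $\sum_iy_i^2\ge(\sum_i\tilde q_i)^2\ge1-4\delta$. If $q_i>0$, then $\min(x^2,H^2y_i^2)\ge(y_i^2/q_i)\min(x^2,H^2q_i)$. Hence Lemma \ref{lem:subexp} yields
\begin{align}\label{meanF}
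\E F(v)\ge1-4\delta-Ce^{-cH}.
\end{align}

We next verify \eqref{dominate}. Primes refer to a second vector $v'\in V$. Put $\Delta_i=|q_i-q_i'|+|\tilde q_i-\tilde q_i'|$. If $\sigma_i\ge\sigma_i'$, then
\[
(y_i-y_i')\sigma_i=\tilde q_i-\tilde q_i'-y_i'(\sigma_i-\sigma_i'),\qquad0\le y_i'(\sigma_i-\sigma_i')\le q_i-q_i' .
\]
By symmetry, $|y_i-y_i'|\max(\sigma_i,\sigma_i')\le\Delta_i$ in all cases, and so $|y_i^2-y_i'^2|\le2\Delta_i$. The triangle inequality gives $(\kappa_l-\kappa_l')^2\le\sum_ib_{il}(y_i-y_i')^2$. Therefore
\begin{align*}
\sum_iy_i^2\sigma_i(v-v')^2&\le\sum_l\kappa_l^2(v_l-v_l')^2\le2\|\kappa\circ v-\kappa'\circ v'\|_2^2+2\sum_l(\kappa_l-\kappa_l')^2v_l'^2\\
&\le2\|\kappa\circ v-\kappa'\circ v'\|_2^2+2\sum_i\Delta_i^2 .
\end{align*}
Thus \eqref{dominate} holds with $\phi(v)=4H^2(\kappa\circ v,\,q,\,\tilde q)$, and $\diam\phi(V)\le CH^2/\sqrt m$.

It remains to bound the width of $\phi(V)$. The vectors $q$ and $\tilde q$ each lie in the convex hull of $0$ and $n$ fixed vectors of norm at most $m^{-1/2}$. These two components therefore have width at most $C\sqrt{\log n/m}$. For the first component, Lemma \ref{lem:thin} and $y_i^2\le\tilde q_i$ give
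\[
(\kappa_l-\kappa_0)^2\le\kappa_l^2-\kappa_0^2\le\sum_jR_{lj}v_j^2 .
\]
By the Cauchy--Schwarz inequality,
\[
\ip\zeta{\kappa\circ v}\le\kappa_0\ip\zeta v+\max_j\Big(\sum_lR_{lj}\zeta_l^2\Big)^{1/2}.
\]
Each term in the maximum is an $m^{-1/2}$-Lipschitz function of $\zeta$ with mean at most $\delta+m^{-1/2}$. Moreover, $w(V)\le w(T)+1\le C\sqrt k$, so $\kappa_0w(V)\le C\delta$. We conclude that
\[
w(\phi(V))\le CH^2\big(\delta+\sqrt{\log n/m}\big).
\]
Now combine \eqref{meanF} with Lemma \ref{lem:trunc}, taking $\alpha=H/\sqrt m$.
\end{proof}

\subsection{The converse}

\begin{lemma}\label{lem:converse}
If $C/m\le\delta<\delta_P(k)$, then the unit sphere $T$ of some coordinate subspace of dimension at most $k+1$ satisfies $(\E D(T)^2)^{1/2}\ge c\delta$.
\end{lemma}

\begin{proof}
Choose $j$ and $J\not\ni j$ with $|J|\le k$ and $f:=f_{j,\delta}(J)>\delta$. Let $T$ be the unit sphere of $\R^{J\cup\{j\}}$. Write $\beta_i=b_i(J)$, and let $W$ be the diagonal matrix with entries $W_i=1/\max(\delta,\beta_i)$. Let $A_J$ be $A$ with the columns outside $J$ set to zero, and put
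\[
B=A_JA_J^\top,\qquad u=A_J^\top WAe_j .
\]
The column $Ae_j$ is independent of $B$ and has independent centered coordinates. Hence
\[
\E\ip{Ae_j}{Au}=\sum_ib_{ij}W_i\beta_i=f,\qquad\E\|u\|_2^2=\sum_ib_{ij}W_i^2\beta_i\le f/\delta .
\]
We have $\E B_{ii}^2\le\beta_i^2+C\beta_i/m$ and $\sum_{i'\ne i}\E B_{i'i}^2\le\beta_i$. Since $Au=BWAe_j$, it follows that
\[
\E\|Au\|_2^2-\E\|u\|_2^2\le\sum_ib_{ij}W_i^2\Big(\beta_i^2+\frac{C\beta_i}m\Big)\le f\Big(1+\frac C{m\delta}\Big)\le2f .
\]
Put $\theta=\frac12\sqrt{\delta/f}\le\frac12$ and $v=e_j-\theta u$. Then
\[
\E\big(\|v\|_2^2-\|Av\|_2^2\big)\ge2\theta f-2\theta^2f\ge\theta f\ge\delta/2 .
\]
Each $u_l=\sum_iW_iA_{il}A_{ij}$ is a sum of independent centered terms whose fourth moments are comparable to their squared variances. So $\E u_l^4\le C(\E u_l^2)^2$, and $\E\|v\|_2^4\le C$ by the triangle inequality in $L_2$. Finally, $\|v\|_2^2-\|Av\|_2^2\le D(T)\|v\|_2^2$, and the Cauchy--Schwarz inequality gives the claim.
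\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:crowding}]
The left inequality in \eqref{twosided} follows from Lemma \ref{lem:converse}, because the unit sphere of $\R^{k+1}$ has width at most $\sqrt{k+1}$. The right inequality is trivial if $\bar\delta=1$. Otherwise, take $H=C\log(e/\bar\delta)$ in Lemma \ref{lem:upper} and integrate in $t$. For the probability bound, take $H$ to be a large constant and $t$ to be a small multiple of $m$.
\end{proof}

\section{Patterns with bounded overlaps}

We now prove Theorem \ref{thm:sharp}. We first establish a Gaussian comparison, then transfer it to subexponential entries for vectors with small coordinates, and finally treat large coordinates. Throughout, $0<\eps<1/4$ and $N\ge m$. The first two subsections use only the bound $b_{ij}\le1/m$, so their lemmas also apply to submatrices of $A$.

\subsection{The Gaussian comparison}

\begin{lemma}\label{lem:gordon}
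Let $U\subset\R^n$ and $Y\subset\R^M$ be finite, and suppose that $\sum_ib_{ij}y_i^2\le\rho_j^2$ for all $y\in Y$ and all $j$. Then for every $z\in\R^M$ and $f:U\to\R$,
\[
\E\min_{u\in U}\max_{y\in Y}\big[\ip y{z+\Gamma u}-f(u)\big]\ge\E\min_{u\in U}\max_{y\in Y}\big[\ip y{z+\sigma(u)\circ h}-\ip{\rho\circ\zeta}u-f(u)\big].
\]
\end{lemma}

\begin{proof}
Let $X_{uy}=\ip y{\Gamma u}$ and $X'_{uy}=\ip y{\sigma(u)\circ h}-\ip{\rho\circ\zeta}u$. Expanding the squares gives
\[
\E(X_{uy}-X_{u'y'})^2=\sum_i\big(y_i\sigma_i(u)-y_i'\sigma_i(u')\big)^2+2\sum_iy_iy_i'\Big(\sigma_i(u)\sigma_i(u')-\sum_jb_{ij}u_ju_j'\Big).
\]
The last bracket lies between $0$ and $\frac12\sigma_i(u-u')^2$. So the last term is at most
\[
\sum_j(u_j-u_j')^2\sum_ib_{ij}|y_iy_i'|\le\sum_j\rho_j^2(u_j-u_j')^2 .
\]
Hence the increments of $X$ are at most those of $X'$, with equality when $u=u'$.

The claim is now Gordon's inequality \cite{Gordon85}. We recall why deterministic shifts are allowed. For $\gamma>0$, the function
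\[
x\mapsto-\gamma^{-1}\log\sum_u\Big(\sum_ye^{\gamma x_{uy}}\Big)^{-1}
\]
has a Hessian with zero row sums, whose $(uy,u'y')$ entry is nonnegative for $u\ne u'$. Gaussian integration by parts shows that its expectation at $\sqrt t\,X+\sqrt{1-t}\,X'$, plus any fixed shift, is nondecreasing in $t$. Let $\gamma\to\infty$.
\end{proof}

\subsection{Sets of vectors with small coordinates}

We need two comparisons with Gaussian variables. The first concerns convex functions and has no restriction on the size of the index set.

\begin{lemma}\label{lem:convex}
Let $X_j=\sum_i\alpha_{ij}\xi_{ij}$, where $|\alpha_{ij}|\le\beta$ and $\sum_i\alpha_{ij}^2\le\rho_j^2\le2/N$. Put $B=C_2\beta/\eps$, with $C_2=C_2(\tau)$ large. Let $V\subset\R^n$ be finite, with $\|v\|_2\le r$ and $\|v\|_\infty\le r'$ on $V$. Let $F$ be a convex function such that $F(x+x')\le F(x)+\max_{v\in V}\ip{x'}v$ for all $x,x'$. Then for $0<\gamma\le1/(2Br')$, with probability at least $1-e^{-\gamma\eps}$,
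\[
F(X)\le\E F\big((1+\eps)\rho\circ\zeta\big)+CB\sqrt{\log n}\,w(V)+C\gamma\big(N^{-1}+B^2\big)r^2+\eps .
\]
\end{lemma}

\begin{proof}
We first show that $X_j$ is dominated by $(1+\eps)\rho_j\zeta_j+B\mathcal E_j$ in the convex order. Both variables are centered, so it suffices to test the functions $(x-x_0)_+$. The function $\psi(x)=\E(x+B\mathcal E_1-x_0)_+$ has $\psi''(x)=e^{-|x-x_0|/B}/(2B)$. Thus $\psi''(x+x')/\psi''(x)$ lies between $e^{-|x'|/B}$ and $e^{|x'|/B}$. For $|\alpha|\le\beta$ and $\xi=\xi_{ij}$, Taylor's formula gives
\begin{align*}
\E\psi(x+\alpha\xi)-\psi(x)&\le\tfrac12\alpha^2\psi''(x)\,\E\xi^2e^{\beta|\xi|/B}\\
&\le\tfrac12\alpha^2\psi''(x)(1+\eps)^2\,\E\zeta_1^2e^{-2\beta|\zeta_1|/B}\le\E\psi\big(x+(1+\eps)\alpha\zeta_1\big)-\psi(x).
\end{align*}
The middle inequality holds because $\beta/B=\eps/C_2$. Add $B\mathcal E_j$ to $X_j$ by Jensen's inequality, replace the summands one at a time, and increase the Gaussian variance if necessary. This proves the domination.

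The coordinates are independent and $e^{\gamma F}$ is convex, so
\[
\E e^{\gamma F(X)}\le\E e^{\gamma F((1+\eps)\rho\circ\zeta)}\ \E e^{\gamma B\max_{v\in V}\ip{\mathcal E}v}.
\]
Since $F$ is $r$-Lipschitz, Lemma \ref{lem:laplace} and Markov's inequality finish the proof.
\end{proof}

The second comparison concerns a min-max over sets of exponential size. For $K\ge1$ and $\vartheta>0$, consider finite sets $U\subset\R^n$ and $Y\subset\R^M$ such that, for all $u\in U$, $y\in Y$ and all $j$,
\begin{align}\label{flat}
\begin{gathered}
\|u\|_2\le1,\qquad\|u\|_\infty\le\vartheta\sqrt{m/N},\\
|Y|\le e^{KN},\qquad\|y\|_\infty\le K/\sqrt N,\qquad\sum_ib_{ij}y_i^2\le\rho_j^2\le2/N .
\end{gathered}
\end{align}

\begin{lemma}\label{lem:lindeberg}
Assume \eqref{flat} and $|U|\le e^{KN}$. For real numbers $f_{uy}$, put $Q(A)=\min_u\max_y[\ip y{Au}+f_{uy}]$. If $\vartheta\le\vartheta_0(K,\eps,\tau)$, then
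\[
\Prob\{Q(A)\le\E Q(\Gamma)-5\eps\}\le e^{-\eps^2N}.
\]
\end{lemma}

\begin{proof}
Put $\gamma=KN/\eps$ and
\[
Z_u=\sum_ye^{\gamma(\ip y{Au}+f_{uy})},\qquad\Xi(A)=\Big(\sum_uZ_u^{-1}\Big)^{\eps^2/K}.
\]
Then $|\log\Xi+\eps NQ|\le\eps^2N$. Let $\langle\cdot\rangle$ denote the average over pairs $(u,y)$, where $u$ has weight proportional to $Z_u^{-1}$ and, given $u$, $y$ has weight proportional to its term in $Z_u$. The coefficient of $\xi_{ij}$ in the exponent is $\alpha_{ij}=\gamma\sqrt{b_{ij}}\,y_iu_j$. By \eqref{flat},
\[
|\alpha_{ij}|\le\beta:=K^2\vartheta/\eps,\qquad\sum_{i,j}|\alpha_{ij}|^3\le2\beta K^2N/\eps^2 .
\]
The derivatives of $\log Z_u$ in $\xi_{ij}$ are the cumulants of $\alpha_{ij}$ given $u$. The chain rule and H\"older's inequality therefore give
\[
|\partial_{ij}^3\Xi|\le C\Pi_{ij},\qquad\text{where }\ \Pi_{ij}=\Xi\,\langle|\alpha_{ij}|^3\rangle .
\]
Changing $\xi_{ij}$ by $x$ changes $\Pi_{ij}$ by a factor between $e^{-5\beta|x|}$ and $e^{5\beta|x|}$.

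Form $A_t$ by taking each entry, independently, from $A$ with probability $t$ and from $\Gamma$ otherwise. The derivative of $\E\Xi(A_t)$ is the sum over $(i,j)$ of the expected effect of replacing the Gaussian entry $(i,j)$ by that of $A$. Expand $\Xi$ to second order at $\xi_{ij}=0$. The first two moments agree, so for small $\beta$ this effect is at most $C\,\E\Pi_{ij}|_{\xi_{ij}=0}\le C\,\E\Pi_{ij}(A_t)$. Hence, for small $\vartheta$,
\[
\frac{d}{dt}\E\Xi(A_t)\le C\beta K^2\eps^{-2}N\,\E\Xi(A_t)\le\eps^2N\,\E\Xi(A_t),
\]
and so $\E\Xi(A)\le e^{\eps^2N}\E\Xi(\Gamma)$. The variable $Q(\Gamma)$ is a $\sqrt{2/N}$-Lipschitz function of the underlying standard Gaussian variables. By Lemma \ref{lem:laplace}(i),
\[
\E e^{-\eps NQ(A)}\le e^{3\eps^2N}\,\E e^{-\eps NQ(\Gamma)}\le e^{-\eps N\E Q(\Gamma)+4\eps^2N}.
\]
Markov's inequality gives the result.
\end{proof}

Together, the two comparisons allow us to drop the bound on $|U|$.

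\begin{lemma}\label{lem:flat}
Assume \eqref{flat}, $w(U)\le\sqrt N$, $\vartheta\le\vartheta_1(K,\eps,\tau)$ and $m\ge C(K,\eps,\tau)\log n$. Then for every $z\in\R^M$ and $f:U\to\R$, with probability at least $1-2e^{-\eps^2N}$,
\begin{align*}
\min_u\max_y\big[\ip y{z+Au}-f(u)\big]\ge{}&\E\min_u\max_y\ip y{z+\sigma(u)\circ h}\\
&-\E\max_u\big[(1+\eps)\ip{\rho\circ\zeta}u+f(u)\big]-C\eps .
\end{align*}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:mm}, there are increasing partitions of $U$ with $\sum_r2^{r/2}\diam\mathcal A_r(u)\le C\sqrt N$ for every $u$. Let $r_0$ be minimal with $2^{r_0}\ge2KN$. For each $u$, stop at the first $r\ge r_0$ such that $2^{r/2}\diam\mathcal A_r(u)\le\eps\sqrt N$. This happens by level $r_0+\lceil C/\eps\rceil$, and the stopped cells $U_\alpha$ partition $U$. Put $t_\alpha=3\cdot2^r$ for a cell stopped at level $r$. For some $K'=K'(K,\eps)\ge K$ there are at most $e^{K'N}$ cells, and
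\begin{align}\label{cells}
t_\alpha\le K'N,\qquad t_\alpha(\diam U_\alpha)^2\le3\eps^2N,\qquad\sum_\alpha e^{-t_\alpha}\le e^{-2KN}.
\end{align}
Choose $u_\alpha\in U_\alpha$, put $\rho'=(1+\eps)\rho$, and define
\[
F_\alpha(x)=\max_{u\in U_\alpha}\big[\ip x{u-u_\alpha}+f(u)\big],\qquad c_\alpha=\E F_\alpha(\rho'\circ\zeta).
\]

Apply Lemma \ref{lem:convex} to $F_\alpha$ and $X=-A^\top y$, with
\[
V=U_\alpha-u_\alpha,\qquad\beta=\frac K{\sqrt{mN}},\qquad r'=2\vartheta\sqrt{\frac mN},\qquad\gamma=\frac{t_\alpha}\eps .
\]
The restriction on $\gamma$ holds for small $\vartheta$, since $\gamma Br'\le CKK'\vartheta/\eps^2$. The assumption on $m$ gives $B^2\le1/N$ and $B\sqrt{\log n}\,w(V)\le\eps$. By \eqref{cells}, we obtain $F_\alpha(-A^\top y)\le c_\alpha+C\eps$ except with probability $e^{-t_\alpha}$. A union bound over $y$ and $\alpha$ shows that, except with probability $e^{-KN}$, the left side of the claim is at least
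\[
\min_\alpha\max_y\big[\ip y{z+Au_\alpha}-c_\alpha\big]-C\eps .
\]
Apply Lemma \ref{lem:lindeberg} with $K'$, and then Lemma \ref{lem:gordon} with $\rho'$. Except with probability $e^{-\eps^2N}$, the last display is at least
\[
\E\min_u\max_y\ip y{z+\sigma(u)\circ h}-\E\max_\alpha\big[\ip{\rho'\circ\zeta}{u_\alpha}+c_\alpha\big]-C\eps .
\]
By Gaussian concentration and \eqref{cells},
\[
\Prob\big\{c_\alpha-F_\alpha(\rho'\circ\zeta)>C\eps\sqrt x\big\}\le e^{-xt_\alpha}\qquad\text{for }x\ge1 .
\]
Summing over $\alpha$ and integrating gives $\E\max_\alpha[c_\alpha-F_\alpha(\rho'\circ\zeta)]\le C\eps$. It remains to note that
\[
\ip{\rho'\circ\zeta}{u_\alpha}+F_\alpha(\rho'\circ\zeta)=\max_{u\in U_\alpha}\big[\ip{\rho'\circ\zeta}u+f(u)\big].\qedhere
\]
\end{proof}

\subsection{The uniform lower bound with the sharp constant}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
It suffices to prove \eqref{sharp} with $C\eps$ in place of $\eps$, where $C$ depends only on $\tau$. We may assume that $T$ is finite and $w(T)\le\sqrt N$. Note that $\lambda\le m\le N$.

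The parameters are chosen in the following order. Put $K=\eps^{-4}\log(3\eps^{-2})$ and $\vartheta=\min(\eps^6/2,\vartheta_1(K,\eps,\tau))$. Next take $\mu>0$ small in terms of $\eps$ and $\tau$. Finally, take $\lambda/\log n$ large in terms of all of these.

\emph{Step 1. Division of $T$ into classes.} For $v\in T$, let $S=\{j:|v_j|>\vartheta\sqrt{m/N}\}$ and $u=v_{S^c}$. Put
\[
r=\Big\lceil\frac N{\vartheta^2m}\Big\rceil\le\frac{2m}{\vartheta^2\lambda},
\]
so that $|S|\le r$. The vector $(\sigma_i(u)^2)_i$ lies in the convex hull of $0$ and the columns of $(b_{ij})$, which have norm at most $m^{-1/2}$. By Maurey's sampling argument, it is within $(mr)^{-1/2}\le\vartheta/\sqrt N$ of an average of $r$ of these points. Choose one such average for each $v$.

Put two vectors in the same class if they have the same set $S$, the same average, and the same coordinates on $S$ after rounding down to multiples of $e^{-\mu\lambda}$. The number of classes is at most $\exp(C\mu\lambda r)\le\exp(C\mu m/\vartheta^2)$.

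Fix a class and a member $v^0=\bar v+u^0$ of it, where $\bar v=v^0_S$. Let $U$ be the set of vectors $v_{S^c}$ as $v$ ranges over the class. Then $w(U)\le w(T)$. We will show that, with probability at least $1-Ce^{-c_1m}$, where $c_1=c_1(\eps,\tau)>0$,
\begin{align}\label{goal}
\min_{u\in U}\|A(\bar v+u)\|_2\ge1-\frac{w(T)}{\sqrt N}-C\eps .
\end{align}
This implies the theorem. Indeed, for small $\mu$ we can take a union bound over the classes. Moreover, $\|A(v_S-\bar v)\|_2\le e^{-\mu\lambda}\sum_j\|Ae_j\|_2$ in every class. By Markov's inequality, the right side is at most $\eps$ except with probability $ne^{-\mu\lambda}/\eps\le e^{-\mu\lambda/2}$.

\emph{Step 2. Division of the rows.} Put $s_i=\sigma_i(v^0)$ and $\pi_i=\sigma_i(u^0)$. For $j\notin S$, the overlap condition gives
\begin{align}\label{load}
\sum_ib_{ij}s_i^2\le\frac1N+\frac{(v_j^0)^2}m\le\frac{1+\eps}N .
\end{align}
Consequently $\sum_i\pi_i^2s_i^2\le2/N$. Split the rows into
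\[
I_0=\{i:s_i<\eps^2/\sqrt N\},\qquad I_2=\{i:s_i>1/(\eps\sqrt N)\},
\]
and the remaining set $I_1$. Put $\mathsf e=\sum_{i\in I_0}s_i^2$. We have $|I_1\cup I_2|\le N/\eps^4$ and $\sum_{i\in I_2}\pi_i^2\le2\eps^2$. By the definition of a class, every $u\in U$ satisfies $|\|u\|_2^2-\|u^0\|_2^2|\le\eps$ and
\begin{align}\label{profile}
\sum_i\big(\sigma_i(u)^2-\pi_i^2\big)^2\le\frac{4\vartheta^2}N,\qquad\sum_{i\in I_1\cup I_2}\big|\sigma_i(u)^2-\pi_i^2\big|\le\frac{2\vartheta}{\eps^2}\le\eps^4 .
\end{align}

For $v\in\bar v+U$, it follows that $\sum_{I_0}\sigma_i(v)^2\ge\mathsf e-2\eps$ and $\sum_{I_0}\sigma_i(v)^4\le4\eps^4/N$. Put $\alpha=\eps/\sqrt N$. Since $\min(x^2,\alpha^2)\ge x^2-x^4/\alpha^2$, we get
\[
\E\sum_{i\in I_0}\min\big(\ip{a_i}v^2,\alpha^2\big)\ge\mathsf e-C\eps .
\]
Apply Lemma \ref{lem:trunc} on $(\bar v+U)\cup\{0\}$, with level $\alpha$ on $I_0$ and level $0$ elsewhere, $\phi(v)=\alpha v$ and $t=m$. With probability at least $1-e^{-m}$,
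\begin{align}\label{light}
\|(Av)_{I_0}\|_2^2\ge\mathsf e-C\eps\qquad\text{for all }v\in\bar v+U .
\end{align}

\emph{Step 3. A test vector.} Let $z=A\bar v$. Put $x_i=z_i+\pi_ih_i$ for $i\in I_1$, and $x_i=z_i$ for $i\in I_2$. Let $y_i^*$ be obtained by rounding $x_i$ toward zero to the grid
\[
\mathcal G_i=\eps s_i\mathbb Z\cap[-s_i/\eps,\ s_i/\eps].
\]
Then $y_i^*x_i\ge(y_i^*)^2$. Since $\E x_i^2\le s_i^2$ and $\E x_i^4\le Cs_i^4$, we have
\[
\E x_i^2-C\eps s_i^2\le\E(y_i^*)^2\le s_i^2 .
\]
The variables $\omega_i=\E[(y_i^*)^2\mid z]$, for $i\in I_1\cup I_2$, are independent and lie in $[0,s_i^2/\eps^2]$. Their expected sum is between $1-\mathsf e-C\eps$ and $1-\mathsf e$.

Call a set $I\subset I_1\cup I_2$ \emph{admissible} if
\[
\sum_{i\in I}\omega_i\le1-\mathsf e+\eps,\qquad\sum_{i\in I}b_{ij}\omega_i\le\frac{1+2\eps}N\quad\text{for all }j\notin S .
\]
We have $\sum_is_i^4\le1/m$ and $b_{ij}\omega_i\le(\eps m)^{-2}$. By \eqref{load} and the inequalities of Hoeffding and Bernstein, the full set $I_1\cup I_2$ fails to be admissible with probability at most
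\begin{align}\label{fail}
e^{-2\eps^6m}+ne^{-c\eps^4\lambda}\le\eps^3 .
\end{align}
This probability is too large for the union bound in Step 1, so we allow some rows to be dropped. Let $\Omega$ be the maximum of $\sum_{i\in I}\omega_i$ over admissible $I$. By \eqref{fail} and $\sum_i\omega_i\le\eps^{-2}$, we have $\E\Omega\ge1-\mathsf e-C\eps$. Subsets of admissible sets are admissible, so changing one $\omega_i$ changes $\Omega$ by at most $s_i^2/\eps^2$. By the bounded differences inequality, with probability at least $1-e^{-2\eps^6m}$ there is an admissible $I=I(z)$ with
\begin{align}\label{mass}
\sum_{i\in I}\omega_i\ge1-\mathsf e-C\eps .
\end{align}
In the next step we condition on such a $z$. The columns outside $S$ are independent of it.

\emph{Step 4. The rows in $I$.} Let $y^{(1)}$ and $y^{(2)}$ be the restrictions of $y^*$ to $I\cap I_1$ and $I\cap I_2$. The vector $y^{(2)}$ is determined by $z$, and $\ip{y^{(2)}}z\ge\|y^{(2)}\|_2^2=\sum_{I\cap I_2}\omega_i$. For $j\notin S$, put
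\[
\kappa_j^2=\sum_ib_{ij}\big(y_i^{(2)}\big)^2,\qquad\rho_j^2=\frac{1+3\eps}N-\kappa_j^2 .
\]
Let $Y$ be the set of vectors $y$ supported on $I\cap I_1$, with $y_i\in\mathcal G_i$, such that
\[
\|y\|_2^2+\|y^{(2)}\|_2^2\le1-\mathsf e+2\eps,\qquad\sum_ib_{ij}y_i^2\le\rho_j^2\quad\text{for all }j\notin S .
\]
Then $0\in Y$, and \eqref{flat} holds for the submatrix with rows $I\cap I_1$ and columns $S^c$.

The estimates leading to \eqref{fail}, now applied in $h$, show that $y^{(1)}\in Y$ except with probability $\eps^3$. On this event, \eqref{profile} and the Cauchy--Schwarz inequality give, for all $u\in U$,
\[
\ip{y^{(1)}}{z+\sigma(u)\circ h}\ge\|y^{(1)}\|_2^2-\sum_{i\in I_1}\frac{s_i}\eps|\sigma_i(u)-\pi_i||h_i|\ge\|y^{(1)}\|_2^2-\eps\Big(\sum_is_i^2h_i^2\Big)^{1/2}.
\]
Off this event we use $y=0$. Since $\|y^{(1)}\|_2^2\le\eps^{-2}$, we obtain
\[
\E_h\min_{u\in U}\max_{y\in Y}\ip y{z+\sigma(u)\circ h}\ge\sum_{i\in I\cap I_1}\omega_i-2\eps .
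\]

Let $X$ be the restriction of $-A^\top y^{(2)}$ to $S^c$. It is independent of the rows in $I_1$. Condition on $X$, and apply Lemma \ref{lem:flat} with $f(u)=\ip Xu$. Together with \eqref{mass}, this shows that, except with probability $2e^{-\eps^2N}$,
\begin{align}\label{medium}
\min_{u\in U}\max_{y\in Y}\ip{y+y^{(2)}}{A(\bar v+u)}\ge1-\mathsf e-F(X)-C\eps ,
\end{align}
where $F(x)=\E_\zeta\max_{u\in U}\ip{(1+\eps)\rho\circ\zeta+x}u$.

To bound $F(X)$, apply Lemma \ref{lem:convex} with the variances $\kappa_j^2$ and with $V=U$, $r=r'=1$, $\beta=1/(\eps m)$ and $\gamma=1/(2B)$. Here $\gamma=c\eps^2m$, so $\gamma(N^{-1}+B^2)\le C\eps$. Also,
\[
B\sqrt{\log n}\,w(U)\le C\eps^{-2}\sqrt{\log n/\lambda}\le\eps .
\]
Since $\rho_j^2+\kappa_j^2=(1+3\eps)/N$ for every $j\notin S$, the two Gaussian vectors add up to a multiple of a standard one. Hence, except with probability $e^{-c\eps^3m}$,
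\begin{align}\label{heavy}
F(X)\le(1+\eps)\sqrt{\frac{1+3\eps}N}\,w(U)+C\eps\le\frac{w(T)}{\sqrt N}+C\eps .
\end{align}

\emph{Step 5. Conclusion.} Assume \eqref{light}, \eqref{medium} and \eqref{heavy}, and let $v\in\bar v+U$. Take $y\in Y$ attaining the maximum in \eqref{medium}. Let $y^{(0)}$ be supported on $I_0$, have norm $\sqrt{\mathsf e}$, and point in the direction of $(Av)_{I_0}$. Then $\ip{y^{(0)}}{Av}\ge\mathsf e-C\eps$. The vector $y^{(0)}+y+y^{(2)}$ has squared norm at most $1+2\eps$, and its inner product with $Av$ is at least $1-w(T)/\sqrt N-C\eps$. This proves \eqref{goal}.
\end{proof}

\section{Proof of the recovery results}

\begin{proof}[Proof of Theorem \ref{thm:recovery}]
Let $T$ be the set in Lemma \ref{lem:cone}. By \eqref{subadd} and \eqref{reccond}, the quantity $\bar\delta$ associated with $C_1k$ is smaller than the constant in Theorem \ref{thm:crowding}. Hence $D(T)\le1/2$ with probability at least $1-e^{-cm}\ge1-\eta$, and Lemma \ref{lem:cone} gives \eqref{recbound}. The subgaussian case follows in the same way.
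\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:necessary}]
As long as some row has fewer than $n/(2M)$ ones in the remaining columns, delete that row together with those columns. At least $n/2$ columns remain, and they vanish on all deleted rows. From now on we consider only the remaining rows. Choose a set $S$ of $s$ remaining columns and an element $j\in S$. For each row $i$, let $B_i$ be the set of remaining columns $l\notin S$ with $p_{il}=1$. Then $|B_i|\ge n/(4M)$.

Let $\xi$ have the law of the entries, and put $t=(\log n)/(5\sqrt2)$, so that $\Prob\{|\xi|\ge t\}=n^{-1/5}$. Define
\[
\varphi(x)=\frac{\operatorname{sign}(x)\,\mathbf 1_{\{|x|\ge t\}}}{\E|\xi|\mathbf 1_{\{|\xi|\ge t\}}}.
\]
Then
\[
\E\varphi(\xi)=0,\quad\E\xi\varphi(\xi)=1,\quad\E|\varphi(\xi)|\le\frac1t,\quad\E\varphi(\xi)^2\le\frac{n^{1/5}}{t^2},\quad\E\xi^2\varphi(\xi)^2\le Cn^{1/5}.
\]
Let $W$ be the matrix with $W_{li}=\varphi(\xi_{il})/|B_i|$ for $l\in B_i$, and $W_{li}=0$ otherwise. The matrix $\Phi W$ has mean $\mathrm{Id}$, and its entries have variance at most $CMn^{-4/5}$. So the $\ell_1\to\ell_1$ operator norm satisfies
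\[
\E\|\Phi W-\mathrm{Id}\|_{1\to1}^2\le CM^4n^{-4/5}\le Cn^{-2/15}.
\]
Chebyshev's inequality for the column sums of $|W|$ gives $\|W\|_{1\to1}\le2/t$, except with probability $CM^2n^{-4/5}$. Also, $\|\Phi e_j\|_1\le4m$ with probability at least $3/4$.

For large $n$, the last two bounds and $\|\Phi W-\mathrm{Id}\|_{1\to1}\le1/2$ hold together with probability at least $1/2$. On this event, the vector $v=W(\Phi W)^{-1}\Phi e_j$ is supported outside $S$ and satisfies
\[
\Phi v=\Phi e_j,\qquad\|v\|_1\le16m/t<\sqrt s .
\]
Let $x=s^{-1/2}\sum_{l\in S}e_l$. Choose an orthogonal matrix $\Psi$ that fixes $e_l$ for every $l\notin S$ and maps $x$ to $e_j$. Then $\Phi\Psi v=\Phi\Psi x$ and $\|v\|_1<\|x\|_1$, so $x$ is not a minimizer.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Abdalla} Abdalla, P. Robust sparse recovery with sparse Bernoulli matrices via expanders. arXiv:2112.14148.

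\bibitem{ALMT} Amelunxen, D., Lotz, M., McCoy, M. B., Tropp, J. A. Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference} \textbf{3} (2014).

\bibitem{Berinde} Berinde, R., Gilbert, A. C., Indyk, P., Karloff, H., Strauss, M. J. Combining geometry and combinatorics: a unified approach to sparse signal recovery. \emph{Proc. Allerton Conference} (2008).

\bibitem{BL} Bobkov, S., Ledoux, M. Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution. \emph{Probab. Theory Related Fields} \textbf{107} (1997).

\bibitem{BDN} Bourgain, J., Dirksen, S., Nelson, J. Toward a unified theory of sparse dimensionality reduction in Euclidean space. \emph{Geom. Funct. Anal.} \textbf{25} (2015).

\bibitem{CH} Carmona, P., Hu, Y. Universality in Sherrington--Kirkpatrick's spin glass model. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{42} (2006).

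\bibitem{CRPW} Chandrasekaran, V., Recht, B., Parrilo, P. A., Willsky, A. S. The convex geometry of linear inverse problems. \emph{Found. Comput. Math.} \textbf{12} (2012).

\bibitem{DDW} Dai, G., Diao, T., Wang, H. The exact group-sparse recovery for block diagonal matrices with subexponential entries. arXiv:2506.17965.

\bibitem{DeVore} DeVore, R. A. Deterministic constructions of compressed sensing matrices. \emph{J. Complexity} \textbf{23} (2007).

\bibitem{Dirksen} Dirksen, S. Tail bounds via generic chaining. \emph{Electron. J. Probab.} \textbf{20} (2015).

\bibitem{Eftekhari} Eftekhari, A., Yap, H. L., Rozell, C. J., Wakin, M. B. The restricted isometry property for random block diagonal matrices. \emph{Appl. Comput. Harmon. Anal.} \textbf{38} (2015).

\bibitem{Gordon85} Gordon, Y. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} \textbf{50} (1985).

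\bibitem{Gordon88} Gordon, Y. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. \textbf{1317} (1988).

\bibitem{GMM} Guruswami, V., Manohar, P., Mosheiff, J. $\ell_p$-spread and restricted isometry properties of random sparse biregular matrices. \emph{Proc. Computational Complexity Conference} (2022).

\bibitem{KN} Kane, D. M., Nelson, J. Sparser Johnson--Lindenstrauss transforms. \emph{J. ACM} \textbf{61} (2014).

\bibitem{Koep} Koep, N., Behboodi, A., Mathar, R. The restricted isometry property of block diagonal matrices for group-sparse signal recovery. \emph{Appl. Comput. Harmon. Anal.} \textbf{60} (2022).

\bibitem{KMR} Krahmer, F., Mendelson, S., Rauhut, H. Suprema of chaos processes and the restricted isometry property. \emph{Comm. Pure Appl. Math.} \textbf{67} (2014).

\bibitem{Mendelson} Mendelson, S. Learning without concentration. \emph{J. ACM} \textbf{62} (2015).

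\bibitem{NN} Nelson, J., Nguyen, H. L. Sparsity lower bounds for dimensionality reducing maps. \emph{Proc. STOC} (2013).

\bibitem{Oliveira} Oliveira, R. I. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields} \textbf{166} (2016).

\bibitem{OT} Oymak, S., Tropp, J. A. Universality laws for randomized dimension reduction, with applications. \emph{Inf. Inference} \textbf{7} (2018).

\bibitem{Talagrand94} Talagrand, M. The supremum of some canonical processes. \emph{Amer. J. Math.} \textbf{116} (1994).

\bibitem{TalagrandBook} Talagrand, M. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer (2014).

\bibitem{Tropp} Tropp, J. A. Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix. arXiv:2501.16578.

\bibitem{vanHandel} van Handel, R. On the spectral norm of Gaussian random matrices. \emph{Trans. Amer. Math. Soc.} \textbf{369} (2017).

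\bibitem{Vershynin} Vershynin, R. \emph{High-Dimensional Probability}. Cambridge University Press (2018).

\end{thebibliography}

\end{document}
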